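# MINIMAX RATES FOR BINOMIAL REGRESSION WITH A DEGENERATE COMPONENT WHEN DRY SPELLS IGNORE THE CALENDAR

Claude

*Autonomous unpublished manuscript*

*Abstract:* Zero-inflated binomial regression for weekly counts of rain days assumes that every calendar week is either wholly dry or wholly exposed to rain. We study how far this assumption can be relaxed. Let dry and wet spells last at least one week of $N\ge3$ days but start on any day. The spells are otherwise arbitrary, except that the share of dry days over long stretches is at most $\bar\pi$. For a $\beta$-Hölder rain probability bounded away from 0 and 1, the pointwise minimax rate from $n$ weekly counts is $n^{-\beta/(2\beta+1)}$, $n^{-\beta/(3\beta+1)}$ or $n^{-\beta/\{(2N+2)\beta+1\}}$, according as $\bar\pi$ is below, equal to or above $1/3$. For $N=7$ and $\beta=2$, the usual rate $n^{-2/5}$ falls to $n^{-2/7}$ and then to $n^{-2/33}$. We also treat every model defined by a finite list of forbidden patterns in the hidden numbers of trials. Apart from finitely many values of $\bar\pi$, such a model, if nonempty, either admits no uniformly consistent estimator or has minimax rate $n^{-\beta/(2k\beta+1)}$, with an integer $k$ computed from finite graphs.

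*Key words and phrases:* binomial thinning, forbidden words, minimax lower bound, weather data, zero inflation

## 1 Introduction

Rain records are often reduced to the number of rain days in each week, and these counts contain more zeros than a binomial law allows. Cao and Yao (2012) describe them by the mixture

$$f(x\mid t)=\pi_1(t)I(x=0)+\{1-\pi_1(t)\}\,\mathrm{Bin}(x;N,p(t)),\tag{1}$$

with $N=7$. For $N\ge2$ and twice differentiable curves, they estimate $p(t)$ at the rate $n^{-2/5}$ and a constant $\pi_1$ at the rate $n^{-1/2}$.

The degenerate component of (1) is a binomial law with no trials. Call a day *wet* if rain is possible on it and *dry* otherwise, and let $m_i$ be the unobserved number of wet days in week $i$. Given the $m_i$, the counts are independent with

$$X_i\sim\mathrm{Bin}\{m_i,p(t_i)\},\qquad t_i=i/n,\quad i=1,\dots,n.\tag{2}$$

Model (1) requires $m_i\in\{0,N\}$, so that the weather regime changes only between calendar weeks. Models built for daily rain have no such restriction (Hughes, Guttorp and Charles 1999; Doizé et al. 2026). Some restriction on the $m_i$ is needed, however, because deleting wet days at random has the same effect on the counts as lowering $p$. We ask which restrictions preserve the rates of Cao and Yao, and what the best rates are under the others.

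Binomial data with an unknown number of trials have been studied when that number is common to all observations (Schmidt-Hieber et al. 2021), and when it has a parametric law and the counts are replicated (Royle 2004). Schwarz and Van Bellegem (2010) showed that a gap in a latent distribution identifies the variance of Gaussian noise. The gaps used here play the same role. Slow polynomial rates are known for finite mixtures with merging components (Heinrich and Kahn 2018; Wu and Yang 2020). Abraham, Gassiat and Naulet (2023) give minimax bounds for two-state hidden Markov models near independence.

The closest methods come from discrete denoising. Weissman et al. (2005) invert a known channel on the counts of short words, for an arbitrary input sequence, and we borrow this device. Gemelos, Sigurjónsson and Weissman (2006) use it to exclude channels that are incompatible with the data, and then denoise against those that remain. We know of no earlier minimax rates for the success probability when the hidden sequence is restricted only by local rules.

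Our first result gives these rates for any finite list of forbidden patterns, apart from finitely many critical dry fractions. The exponent is set by the number of wet days that must be deleted before a forbidden pattern appears.

Our second result keeps the spells of model (1) at least one week long and lets them start on any day. For $N\ge3$, the rate of Cao and Yao survives if the dry fraction is bounded by a number below one third. It is lost at one third, and it collapses above that value. When $p$ is constant and $N=7$, the minimax rates for the dry fraction itself are $n^{-1/2}$, $n^{-1/3}$ and $n^{-1/16}$ in the three cases. All of these are worst-case rates over the admissible sequences of spells.

Section 2 defines the models and an estimator. Section 3 states the minimax rates, Section 4 gives the bandwidths that attain them, and Section 5 works through examples. The appendix contains the proofs.

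## 2 Methods

### 2.1 Models for the hidden numbers of trials

Let $\mathcal A=\{0,\dots,N\}$, and let $\Sigma\subset\mathcal A^{\mathbb Z}$ be a set of admissible sequences $m=(m_i)$. We consider two kinds of sets.

*Local rules.* Fix a length $\ell$ and a set $\mathcal W\subset\mathcal A^\ell$ of forbidden words, and write $m_{[i]}=(m_i,\dots,m_{i+\ell-1})$. The set $\Sigma(\mathcal W)$ consists of the sequences with $m_{[i]}\notin\mathcal W$ for all $i$. It is a shift of finite type (Lind and Marcus 1995).

*Spells.* Label every day in $\mathbb Z$ wet or dry. A *spell* is a maximal run of days with the same label. The set $\Lambda_s$ consists of the sequences of weekly wet-day totals of labellings whose spells all last at least $s$ days. Note that $\{0,N\}^{\mathbb Z}\subset\Lambda_N$.

The mixing proportion is replaced by a bound $\bar\pi\in(0,1)$ on the dry fraction:

$$\sum_{i\in I}(1-m_i/N)\le\bar\pi|I|+\log^2n\quad\text{for every interval }I\subset\{1,\dots,n\}.\tag{3}$$

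If the $m_i$ are independent as in (1), with $\sup_t\pi_1(t)<\bar\pi$, then Hoeffding's inequality shows that (3) fails with probability $o(n^{-1})$.

The function $p$ lies in a Hölder ball $\mathcal H$ of smoothness $\beta>0$, whose members are bounded away from 0 and 1 (Condition A in the appendix). We write $\beta=\infty$ for the case of constant $p$. Let $\Theta_n$ be the set of pairs $\theta=(m,p)$ such that $m\in\Sigma$ satisfies (3) and $p\in\mathcal H$. For a fixed $t_0\in(0,1)$, the minimax risk in model (2) is

$$R_n=\inf_{\hat p}\sup_{\theta\in\Theta_n}E_\theta|\hat p(t_0)-p(t_0)|.$$

### 2.2 A local minimum distance estimator

We fit the counts of short words near $t_0$. Divide $U=[t_0-h,t_0+h]$ into $J$ closed intervals $U_j$ of equal length, where $J$ is a constant given in Condition C. Put

$$I_j=\{i\ge1:t_i,\,t_{i+\ell-1}\in U_j\},\qquad n_j=|I_j|.$$

For $x\in\mathcal A^\ell$ and $i\in I_j$, define

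$$Y_{jx}(i)=\#\{i'\in I_j:i'\le i,\ X_{[i']}=x\},\qquad\mu_{jx}(i;\theta)=E_\theta Y_{jx}(i).$$

Let $\bar\mu_{jx}(\theta)$ be the value of $\mu_{jx}(i;\theta)$ at the last index of $I_j$. The criterion is

$$\chi(\theta)=\max_{j,x,i}\frac{|Y_{jx}(i)-\mu_{jx}(i;\theta)|}{\{1+\bar\mu_{jx}(\theta)\}^{1/2}}.\tag{4}$$

Choose $(\hat m,\hat p)$ in the parameter set with $\chi(\hat m,\hat p)\le1+\inf\chi$, and report $\hat p(t_0)$. The denominator in (4) gives extra weight to rare words, which matters at $\bar\pi=1/3$. The estimator serves to show that our lower bounds are sharp, and we make no claim about its computing cost.

## 3 Statistical Theory

Write

$$r_n(k)=n^{-\beta/(2k\beta+1)},$$

with $r_n(k)=n^{-1/(2k)}$ when $\beta=\infty$. The ordinary regression rate is $r_n(1)$.

### 3.1 Models defined by local rules

The *deletion distance* of a word $v\in\mathcal A^\ell$ is

$$\kappa(v)=\min\Big\{\sum_{r=1}^\ell(v_r-w_r):w\in\mathcal W,\ w\le v\Big\},$$

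where the order is coordinatewise and $\min\emptyset=\infty$.

For $k\ge0$, let $\Gamma_k$ be the directed graph on the words with $\kappa(v)>k$. It has an edge from $v$ to $v'$ when $(v_2,\dots,v_\ell)=(v'_1,\dots,v'_{\ell-1})$. Give $v$ the weight $1-v_1/N$, and let $\alpha_k$ be the least mean weight of a cycle in $\Gamma_k$, with $\alpha_k=1$ if there is no cycle.

Thus $\alpha_k$ is the least dry fraction of a periodic sequence that remains admissible after any $k$ deletions. These numbers are rational and nondecreasing, and they are constant for $k\ge N\ell$. The algorithm of Karp (1978) computes them.

**Theorem 3.1.** *Let $\Sigma=\Sigma(\mathcal W)$, with any $N\ge1$, $\ell\ge1$ and $\mathcal W\subset\mathcal A^\ell$, and assume Conditions A and B.*

*(i) If $\alpha_{k-1}<\bar\pi<\alpha_k$ for an integer $k\ge1$, then $R_n\asymp r_n(k)$.*

*(ii) If $\bar\pi>\alpha_{N\ell}$, then $\liminf_nR_n>0$.*

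For $\bar\pi<\alpha_0$ the parameter set is eventually empty. Only the finitely many values $\bar\pi=\alpha_k$ are therefore left out.

### 3.2 Models defined by spell lengths

**Theorem 3.2.** *Let $N\ge3$ and $\Sigma=\Lambda_N$, and assume Conditions A and B. Then*

$$R_n\asymp\begin{cases}r_n(1),&0<\bar\pi<1/3,\\ r_n(3/2),&\bar\pi=1/3,\\ r_n(N+1),&1/3<\bar\pi<1.\end{cases}$$

Here is the reason for the three cases. A wet spell that fills exactly two calendar weeks can lose any $N$ of its days, because weekly totals do not reveal whether the lost days were at its ends. Such spells, separated by single dry weeks, have dry fraction $1/3$. A smaller dry fraction forces longer wet spells, in which one lost day is already inadmissible.

At $\bar\pi=1/3$, a change of size $\delta$ in $p$ forces a share of order $\delta$ of these longer spells. Each carries information of order $\delta^2$, which gives $\delta^3$ per week and the index $3/2$.

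The next theorem shows how long the spells must be to remove the effect.

**Theorem 3.3.** *Let $N\ge2$ and $\Sigma=\Lambda_s$, and assume Conditions A and B. If $N<s<2N$ and $\bar\pi>1/2$, then $R_n\asymp r_n(2N-s+1)$. If $s\ge2N$, then $R_n\asymp r_n(1)$ for every $\bar\pi\in(0,1)$.*

The sets $\Lambda_s$ grow as $s$ decreases. Hence the ordinary rate holds at all dry fractions if and only if the minimum spell length is at least two weeks.

Finally, the counterpart of the constant mixing proportion is the overall dry fraction $\pi(m)=n^{-1}\sum_{i=1}^n(1-m_i/N)$.

**Theorem 3.4.** *In the setting of Theorem 3.2 with $p$ constant, the risk $\inf_{\hat\pi}\sup_{\Theta_n}E|\hat\pi-\pi(m)|$ is of exact order $n^{-1/2}$, $n^{-1/3}$ or $n^{-1/(2N+2)}$, according as $\bar\pi$ is below, equal to or above $1/3$.*

The lower bounds in Theorem 3.4 hold for every $\beta$, since $\mathcal H$ always contains the constant functions of Condition A. No smoothness assumption on $p$ can restore root-$n$ estimation when $\bar\pi\ge1/3$.

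## 4 Bandwidth Selection

The upper bounds with an integer index follow from one inequality.

**Theorem 4.1.** *Assume Conditions A–C, and fix $\gamma>0$ and an integer $k\ge1$. Let $\Theta\subset\Sigma(\mathcal W)\times\mathcal H$, possibly depending on $n$. Suppose that, for each $(m,p)\in\Theta$ and each $j$, at least $\gamma n_j$ indices $i\in I_j$ have $\kappa(m_{[i]})\le k$. Then the estimator of Section 2.2, computed over $\Theta$, satisfies*

$$\sup_{\theta\in\Theta}E_\theta|\hat p(t_0)-p(t_0)|\le C\{h^\beta+(nh)^{-1/(2k)}\}.\tag{5}$$

*The first term is absent when $\beta=\infty$.*

In the critical case of Theorem 3.2 we prove (5) with $k=3/2$. In every case, the bandwidth

$$h=n^{-1/(2k\beta+1)}\tag{6}$$

gives the rate $r_n(k)$, where $h=1$ if $\beta=\infty$. For $N=7$ and $\beta=2$, the three cases of Theorem 3.2 call for $h=n^{-1/5}$, $n^{-1/7}$ and $n^{-1/33}$.

## 5 Applications

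### 5.1 A century of weekly counts

Take $N=7$ and $n=5220$, and compare two climates.

- In the first, two wet weeks alternate with one dry week, and $p=0.5$.
- In the second, $p=0.55$. Each of the 1740 wet fortnights is shortened at its two ends by independent $\mathrm{Bin}(7,1/11)$ numbers of days, conditioned on losing at most seven days in all.

All spells last at least a week in both climates. The dry fractions are $1/3$ and about $0.39$.

The calculation in Lemma A.1 shows that the likelihood ratio for one fortnight is proportional to a function with values in $[1-c,1]$, where

$$c\le\binom{14}{8}(2/11)^8<0.00359.$$

The Kullback–Leibler divergence between the two records is then at most $1740\log^2(1-c)/8<0.003$. By Pinsker's inequality, their total variation distance is below $0.04$. An analysis that assumes whole weeks would report a standard error of about $0.003$ for $p$.

Periodicity plays no part in this bound. The numbers of dry weeks between fortnights may be random, with the same law in both climates.

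### 5.2 Partly dry weeks

Suppose that a week is either wholly dry or has at most $r$ dry days, where $0\le r\le N-2$. Then $\ell=1$ and $\mathcal W=\{1,\dots,N-r-1\}$. We have $\alpha_r=0$ and $\alpha_{r+1}=1$, so the rate is $r_n(r+1)$ for every $\bar\pi$.

The case $r=0$ shows that the rate of Cao and Yao needs neither independence of the dry weeks nor smoothness of $\pi_1$. Allowing a single dry day in a wet week lowers it from $n^{-2/5}$ to $n^{-2/9}$.

### 5.3 Daily records

Suppose that the daily rain indicators are observed and that spells last at least $s\ge3$ days. This is a local rule on the alphabet $\{0,1\}$, with $\ell=s+1$. Every wet spell contains $111$, which is one deletion away from the inadmissible $101$. Hence $\alpha_0=0$ and $\alpha_1=1$, and the rate is $r_n(1)$ for every $\bar\pi$.

The loss in Theorem 3.2 therefore requires both weekly aggregation and spells that cross the boundaries between weeks.

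## Appendix

### Technical Conditions

**A.** Fix $\epsilon\in(0,1/2)$ and $L>0$. For $\beta<\infty$, put $\nu=\lceil\beta\rceil-1$. The class $\mathcal H$ consists of the $\nu$ times differentiable functions $p:[0,1]\to[\epsilon,1-\epsilon]$ with $|p^{(\nu)}(t)-p^{(\nu)}(t')|\le L|t-t'|^{\beta-\nu}$. For $\beta=\infty$, it consists of the constants in $[\epsilon,1-\epsilon]$, and $\nu=0$.

**B.** The data follow (2). The quantities $N$, $\Sigma$, $\bar\pi\in(0,1)$ and $t_0\in(0,1)$ do not depend on $n$.

**C.** $J=8\nu^2+1$. For $\beta<\infty$, $h\to0$ and $nh/\log^4n\to\infty$. For $\beta=\infty$, $h=1$ and $U=[0,1]$.

Throughout, $n$ is large, and $c,C$ are positive constants that depend only on the fixed quantities. We use two published inequalities.

- Decreasing events in independent Bernoulli variables are nonnegatively correlated (Harris 1960).
- If $W$ is a function of independent variables, and changing the $i$th variable changes $W$ by at most $b_i$, then $\log Ee^{W}-EW\le\sum b_i^2/8$. This is the moment generating function form of the bounded differences inequality (McDiarmid 1989).

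### A general lower bound

We test one sequence against a random thinning of it, conditioned to be admissible. The reduction to testing is standard (Tsybakov 2009, Chapter 2).

**Lemma A.1.** *Let $p_1\in\mathcal H$ satisfy $1/2\le p_1\le p_1(t_0)=1/2+\delta$, and put $V=\{1\le i\le n:p_1(t_i)>1/2\}$. Let $m^0$ satisfy*

$$\sum_{i\in I}(1-m_i^0/N)\le(\bar\pi-4\delta)|I|+\tfrac12\log^2n\tag{7}$$

*for all intervals $I\subset\{1,\dots,n\}$. Let $\mathcal B$ be a family of sets of at most $\ell$ weeks, with each week in at most $\ell$ sets, and attach an integer $k_B\ge1$ to each $B\in\mathcal B$. Suppose that $m^0-z\in\Sigma$ for every integer sequence $0\le z\le m^0$ such that $\sum_{i\in B}z_i<k_B$ for all $B$.*

*There is a constant $c_*=c_*(N,\ell)>0$ such that*

$$\sum_{B:\,B\cap V\ne\emptyset}\delta^{2k_B}\le c_*\tag{8}$$

*implies $R_n\ge\delta/4$.*

*Proof.* Put $d_i=1-1/\{2p_1(t_i)\}\le2\delta$ for $1\le i\le n$, and $d_i=0$ otherwise. Draw independent $Z_i\sim\mathrm{Bin}(m_i^0,d_i)$, and then draw $X_i\sim\mathrm{Bin}\{m_i^0-Z_i,p_1(t_i)\}$. Each of the $m^0_i$ trials is deleted with probability $d_i$ and yields a success with probability $1/2$. Hence the marginal law $P_0$ of $X$ is that of the parameter $(m^0,1/2)\in\Theta_n$. Given $X=x$, the $Z_i$ are independent $\mathrm{Bin}(m_i^0-x_i,2d_i)$ variables.

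Let $\mathcal G$ be the event that $\sum_{i\in B}Z_i<k_B$ for all $B$, and put $g(x)=P(\mathcal G\mid X=x)>0$. The law $P_1$ of $X$ given $\mathcal G$ has density $g/E_0g$ with respect to $P_0$.

The function $g$ does not depend on $x_i$ for $i\notin V$. For $i\in V$, write $\mathcal G=\mathcal G_i\cap\mathcal G_i'$, where $\mathcal G_i'$ collects the constraints with $i\in B$ and $\mathcal G_i$ collects the others. A union bound gives, for every $x$,

$$1-P(\mathcal G_i'\mid X=x)\le c_i:=C\sum_{B\ni i}\delta^{k_B},$$

with $C=C(N,\ell)$. For small $c_*$, (8) and the Cauchy–Schwarz inequality give $\sum_{i\in V}c_i^2\le1/4$. Both $\mathcal G_i$ and $\mathcal G'_i$ are decreasing, so Harris's inequality yields

$$(1-c_i)P(\mathcal G_i\mid X=x)\le g(x)\le P(\mathcal G_i\mid X=x).$$

The probability $P(\mathcal G_i\mid X=x)$ does not depend on $x_i$. Changing $x_i$ therefore changes $\log g$ by at most $-\log(1-c_i)\le2c_i$. It follows that

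$$\mathrm{KL}(P_0,P_1)=\log E_0g-E_0\log g\le\tfrac12\sum_{i\in V}c_i^2\le\tfrac18,$$

and the total variation distance between $P_0$ and $P_1$ is at most $1/4$.

It remains to enforce (3). Let $\mathcal E$ be the event that $\sum_{i\in I}Z_i/N\le4\delta|I|+\frac12\log^2n$ for all intervals $I$. Since $Ee^{Z_i/N}\le1+2d_i\le e^{4\delta}$, we have $P(\mathcal E)\ge1-n^2e^{-(\log^2n)/2}$. The event $\mathcal E$ is decreasing, so $P(\mathcal E\mid\mathcal G)\ge P(\mathcal E)\ge3/4$.

The law of $X$ given $\mathcal G\cap\mathcal E$ is thus within $1/2$ of $P_0$ in total variation. By (7), it is a mixture over parameters in $\Theta_n$ with $p=p_1$. The risks of any estimator under these two laws sum to at least $\delta/2$. ∎

For a given $k$, the *standard choice* of $p_1$ is

$$p_1(t)=\tfrac12+\delta K\{(t-t_0)/h\},\qquad\delta=c_0r_n(k).$$

Here $h$ is given by (6), and $K$ is infinitely differentiable, supported on $[-1,1]$, with $0\le K\le K(0)=1$. For $\beta=\infty$ we take $p_1\equiv1/2+\delta$. If $c_0$ is small, then

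$$p_1\in\mathcal H,\qquad |V|\le Cnh,\qquad nh\,\delta^{2k}=c_0^{2k}.\tag{9}$$

### A general upper bound

Put $\eta=Lh^\beta$, with $\eta=0$ for $\beta=\infty$. On $U$, each $p\in\mathcal H$ is within $\eta$ of its Taylor polynomial of degree $\nu$ at $t_0$.

**Lemma A.2.** *Let $\theta=(m,p)$ and $\theta'=(m',p')$ lie in $\Sigma(\mathcal W)\times\mathcal H$, and let $\xi\ge\max\{1,\chi(\theta),\chi(\theta')\}$. Either $|p(t_0)-p'(t_0)|\le C\eta$, or the following holds after possibly exchanging $\theta$ and $\theta'$. There are $j$ and $D\in(0,1)$ with $|p(t_0)-p'(t_0)|\le2D$ such that*

$$\sum_{i\in I_j}D^{\kappa(m_{[i]})}\le C\xi^2(1+G^*)^{1/2},\qquad G^*=\#\{i\in I_j:\kappa(m_{[i]})<\infty\},\tag{10}$$

*and*

$$\sum_{i\in I_j}m_i\ge(1+D/2)\sum_{i\in I_j}m_i'-C\xi^2n_j^{1/2}.\tag{11}$$

*Proof. Step 1: an interval on which the curves are separated.* Let $Q$ be the Taylor polynomial of $p'-p$, and put $D=\frac12\max_U|Q|$. Then $|p(t_0)-p'(t_0)|\le2D$. Let $A\ge8/\epsilon$ be a constant to be fixed in Step 3. If $D\le A\eta$, the first alternative holds, so assume $D>A\eta$.

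By Markov's inequality for polynomials, $Q$ varies by at most $(2\nu^2/J)\,2D\le D/2$ on each $U_j$. Choose $U_j$ to contain a maximizer of $|Q|$, and exchange the parameters if $Q$ is negative there. Since $|p'-p-Q|\le2\eta\le D/2$, we obtain

$$D\le p'-p\le3D\quad\text{on }U_j.$$

In particular, $D<1$. Let $u_0$ be the Taylor polynomial of $p'$, and put $u_1=u_0+D$. On $U_j$ we have $|u_0-p'|\le D/A$, $\epsilon/2\le u_0\le1$ and $u_1\le2$.

*Step 2: weighted word counts.* Fix $x$, and abbreviate $\bar\mu=\bar\mu_{jx}(\theta)$ and $\bar\mu'=\bar\mu_{jx}(\theta')$. By (4),

$$|\mu_{jx}(i;\theta)-\mu_{jx}(i;\theta')|\le\xi\{(1+\bar\mu)^{1/2}+(1+\bar\mu')^{1/2}\}.$$

At the last index this gives $|(1+\bar\mu)^{1/2}-(1+\bar\mu')^{1/2}|\le\xi$. The right side above is therefore at most $3\xi^2(1+\bar\mu)^{1/2}$. For weights $e_i$ whose size and total variation are bounded by a constant, summation by parts gives

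$$\Big|\sum_{i\in I_j}e_i\{P_\theta(X_{[i]}=x)-P_{\theta'}(X_{[i]}=x)\}\Big|\le C\xi^2\{1+\bar\mu_{jx}(\theta)\}^{1/2}.\tag{12}$$

*Step 3: inverting the thinning.* Let $\phi_a(b;u)$ be the coefficient of $y^a$ in $(1-1/u+y/u)^b$. It vanishes for $b<a$. If $X\sim\mathrm{Bin}(v,p)$, then $E(1-1/u+y/u)^X=(1-p/u+yp/u)^v$. Hence

$$E\phi_a(X;u)=\binom va(1-d)^ad^{\,v-a},\qquad d=1-p/u,\tag{13}$$

for $a\le v$, and the expectation is zero for $a>v$. For $u\in\{u_0,u_1\}$, define

$$F(u;\theta)=E_\theta\sum_{i\in I_j}\sum_{w\in\mathcal W}\prod_{r=1}^\ell\phi_{w_r}\{X_{i+r-1};u(t_{i+r-1})\}.$$

This is a weighted sum of the probabilities $P_\theta(X_{[i]}=x)$. The weights have bounded size and variation, since $u$ is a polynomial of degree at most $\nu$ with values in $[\epsilon/2,2]$. Only words $x$ that dominate some $w\in\mathcal W$ contribute. For these words $\bar\mu_{jx}(\theta)\le G^*$, because $X_{[i]}\le m_{[i]}$. Thus (12) gives

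$$|F(u;\theta)-F(u;\theta')|\le\Delta:=C\xi^2(1+G^*)^{1/2}.$$

Let $T$ be the left side of (10), and let $T'$ be the same sum for $m'$. We evaluate the four values of $F$ by (13) and independence, with constants that do not depend on $A$.

In $F(u_0;\theta)$, $F(u_1;\theta)$ and $F(u_1;\theta')$, every $d$ satisfies $cD\le d\le CD$ and $1-d\ge\epsilon/2$. All terms are nonnegative, and the term of $w\le v$ is of order $D^{\sum_r(v_r-w_r)}$. Therefore

$$F(u_0;\theta)\ge cT,\qquad F(u_1;\theta)\le CT,\qquad F(u_1;\theta')\ge cT'.$$

In $F(u_0;\theta')$ we have $|d|\le CD/A$. Every word of $m'$ has $\kappa\ge1$, so $|F(u_0;\theta')|\le CT'/A$. Together these bounds give

$$cT\le CT'/A+\Delta,\qquad cT'\le CT+\Delta.$$

For a large constant $A$ they imply $T\le C\Delta$, which is (10).

*Step 4: the means.* Apply (12) with $e_i=x_1/u_0(t_i)$ and sum over $x$. This gives

$$\sum_{i\in I_j}m_i\frac{p(t_i)}{u_0(t_i)}\ge\sum_{i\in I_j}m_i'\frac{p'(t_i)}{u_0(t_i)}-C\xi^2n_j^{1/2}.$$

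On $U_j$ we have $p/u_0\le1-3D/4$ and $p'/u_0\ge1-D/4$. Dividing by $1-3D/4\ge1/4$ proves (11). ∎

*Proof of Theorem 4.1.*

Let $\theta_0$ be the true parameter, and put $\xi=1+\chi(\theta_0)$. Split each count $Y_{jx}$ according to the residue of the index modulo $\ell$. Each part is a sum of independent indicators with total variance at most $\bar\mu_{jx}(\theta_0)$. Doob's $L^2$ maximal inequality then gives

$$E\xi^2\le C.\tag{14}$$

Lemma A.2 applies to $\theta_0$ and $(\hat m,\hat p)$. Both satisfy the counting hypothesis, so in the second alternative (10) gives $\gamma n_jD^k\le C\xi^2n_j^{1/2}$. Hence

$$|\hat p(t_0)-p(t_0)|\le C\{\eta+\xi^2(nh)^{-1/(2k)}\}$$

in both alternatives, and (5) follows from (14). ∎

*Proof of Theorem 3.1.*

For the upper bound in (i), suppose that $f$ indices in $I_j$ have $\kappa(m_{[i]})\le k$. The other words form at most $f+1$ walks in $\Gamma_k$. Removing cycles from a walk leaves at most $(N+1)^\ell$ vertices. By (3),

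$$\alpha_k\{n_j-f-(f+1)(N+1)^\ell\}\le\sum_{i\in I_j}(1-m_i/N)\le\bar\pi n_j+\log^2n.$$

Since $\bar\pi<\alpha_k$, we get $f\ge cn_j$, and Theorem 4.1 applies.

For the lower bound in (i), let $m^0$ be the periodic sequence given by a cycle of $\Gamma_{k-1}$ with mean weight $\alpha_{k-1}<\bar\pi$. It satisfies (7) for small $\delta$. Let $\mathcal B$ consist of all sets of $\ell$ consecutive weeks, with $k_B=k$. Fewer than $k$ deletions cannot turn a word of $m^0$ into a forbidden word. With the standard choice of $p_1$, (9) implies (8) for small $c_0$, and Lemma A.1 applies.

For (ii), take $m^0$ from a cycle of $\Gamma_{N\ell}$ with mean weight below $\bar\pi$. All its words have $\kappa=\infty$. Lemma A.1 applies with $\mathcal B$ empty and $p_1\equiv1/2+\delta$, for a small fixed $\delta$. ∎

### Spells of at least one week

Let $N\ge3$, and consider a labelling whose spells last at least $N$ days. A week with $0<m_i<N$ contains exactly one change of label, so it is of one of two types.

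- A *falling* week is wet and then dry. Week $i-1$ ends with at least $N-m_i$ wet days, and week $i+1$ begins with at least $m_i$ dry days.
- A *rising* week is dry and then wet. Week $i-1$ ends with at least $m_i$ dry days, and week $i+1$ begins with at least $N-m_i$ wet days.

Let $\mathcal W_7$ be the set of words of length seven that occur in no member of $\Lambda_N$ and whose three central letters are positive. Call week $i$ *covered* if $m_{i-1}m_im_{i+1}>0$. Call it *sensitive* if $m_i=N$ and replacing $m_i$ by $N-1$ turns $(m_{i-3},\dots,m_{i+3})$ into a word of $\mathcal W_7$.

Relative to $\mathcal W_7$, the word centred at a sensitive week has $\kappa=1$. A word with $\kappa<\infty$ is centred at a covered week.

**Lemma A.3.** *Let $N\ge3$ and $m\in\Lambda_N$. If an interval $I$ contains $S$ sensitive weeks and $G$ covered weeks, then*

$$\sum_{i\in I}(3m_i-2N)+G/16\le C(S+1),\tag{15}$$

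*where $C$ depends only on $N$.*

*Proof.* Fix a labelling $\omega$ that produces $m$. Call a wet spell *minimal* if it lasts exactly $N$ days. We first prove the following claim, which also holds with time reversed.

(∗) *If $m_{i-1}\ge1$, $m_i=N$, $m_{i+1}\ge2$ and week $i$ is not sensitive, then $m_{i-1}=1$, and the wet spell before the one containing week $i$ is minimal.*

Since week $i$ is not sensitive, some admissible labelling $\omega'$ produces the altered word. In $\omega'$, week $i$ has $N-1$ wet days, and it is rising because $m_{i+1}\ge2$. Hence $m_{i-1}=1$, week $i-1$ is falling in $\omega'$, and week $i-2$ ends with at least $N-1$ wet days in $\omega'$.

In $\omega$, week $i-1$ is rising because $m_i=N$, so week $i-2$ ends with a dry day. It follows that $m_{i-2}=N-1$, and that week $i-2$ is falling in $\omega$ and rising in $\omega'$. The latter forces $m_{i-3}\le1$. The wet spell of $\omega$ that ends in week $i-2$ therefore has at most $N$ days. This proves (∗).

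Next we classify the wet spells. A spell with no full week meets at most two weeks and has length $\lambda\le2N-2$. Any other finite wet spell has a profile $(a,N,\dots,N,b)$ with $r\ge1$ full weeks. Here $a,b\in\{0,\dots,N-1\}$ are the totals of the two flanking weeks, and $\lambda=a+rN+b$.

By (∗), a full week between two full weeks is sensitive. Thus all but at most four of the weeks met by any wet spell are sensitive.

Call a spell *plain* if its profile is $(0,N,N,0)$. Call a wet spell *irregular* if it is not plain and has no sensitive week. An irregular spell with $\lambda\ge2N$ falls into one of two cases.

- If $r=2$, then (∗) gives $a,b\le1$, with a minimal neighbouring wet spell on each side where the value is 1. At least one side has the value 1.
- If $r=1$, then $a+b\ge N\ge3$, so both are positive and one is at least 2. By (∗), the other equals 1 and the neighbouring wet spell on that side is minimal. Thus $\lambda=2N$.

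In both cases the spell has $e\in\{1,2\}$ minimal neighbours, and $\lambda-2N\le e$.

Give each finite wet spell the charge $\lambda-2N$. Let each such spell with $\lambda\ge2N$ pass $5/4$ to each of its minimal neighbours. Afterwards:

- a minimal spell has charge at most $-N+5/2\le-1/2$;
- every other irregular spell has charge at most $-1/4$;
- a plain spell has charge at most $0$;
- a spell with $\sigma\ge1$ sensitive weeks has charge at most $N(\sigma+4)\le5N\sigma$.

The sum in (15) is the number of wet days in $I$ minus twice the number of dry days. At most two wet spells meet $I$ without lying inside it, and together they meet at most $S+8$ of its weeks. Every wet spell inside $I$, except possibly the last, is followed by at least $N$ dry days inside $I$. Transfers to or from the other spells change the total charge of the inside spells by at most $5/2$. If $H$ irregular spells lie inside $I$, we conclude that

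$$\sum_{i\in I}(3m_i-2N)\le C(S+1)-H/4.$$

A covered week meets a wet spell that is not plain, so $G\le4H+C(S+1)$. The two bounds give (15). ∎

*Proof of Theorem 3.2.*

**The case $\bar\pi<1/3$.** Take $\ell=7$ and $\mathcal W=\mathcal W_7$. Apply Lemma A.3 to the interval $I_j+3$ of the centres of the words. By (3), the sum in (15) is at least $N(1-3\bar\pi)n_j-3N\log^2n$. Hence $S\ge cn_j$, and Theorem 4.1 applies with $k=1$.

For the lower bound, use Lemma A.1 with $m^0\equiv N$, the single weeks as the sets $B$, $k_B=1$, and the standard choice of $p_1$.

**The case $\bar\pi>1/3$.** Take $\ell=3$ and

$$\mathcal W=\{(a,b,c):0<b<N,\ (a+b-N)(b+c-N)>0\}.$$

The description of rising and falling weeks shows that $\Lambda_N\subset\Sigma(\mathcal W)$. We claim that $\kappa(a,b,c)\le N+1$ whenever $b>0$. By symmetry, let $a\le c$.

If $a\le N-2$ or $b=1$, reduce the word to $(\min\{a,N-2\},1,\min\{c,N-2\})\in\mathcal W$. This costs at most $N+1$ deletions in the first case and at most $4\le N+1$ in the second. Otherwise $a,c\ge N-1$ and $b\ge2$. Then $(a,\min\{b,N-1\},c)\in\mathcal W$ is at most one deletion away.

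By (3), a fixed positive share of the weeks in $I_j+1$ have $m_i>0$. Theorem 4.1 therefore applies with $k=N+1$.

For the lower bound, let $m^0$ repeat $(N,N,0)$. It satisfies (7) for small $\delta$. Let $\mathcal B$ consist of its wet pairs, with $k_B=N+1$. A pair reduced to $(a,b)$ with $a+b\ge N$ is produced by the last $a$ days of its first week and the first $b$ days of its second. The dry spells only grow, so the reduced sequence lies in $\Lambda_N$. Lemma A.1 and (9) give $R_n\ge cr_n(N+1)$.

**The case $\bar\pi=1/3$, upper bound.** Take $\ell=7$ and $\mathcal W=\mathcal W_7$. Apply Lemma A.2 to the true and fitted parameters, with $\xi$ as in (14). It suffices to consider the second alternative.

Let $S$ and $G$ refer to the sequence $m$ of that lemma on $I_j+3$. Shifting the interval by three weeks changes the sum in (15) by at most a constant. Also, $\log^2n\le n_j^{1/2}$ by Condition C. Combining (15), (11) and condition (3) for $m'$ gives

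$$C(S+1)\ge NDn_j-C\xi^2n_j^{1/2}.$$

Hence either $D\le C\xi^2n_j^{-1/2}$, or both $S\ge cDn_j$ and $S\ge n_j^{1/2}$.

In the latter case, (15) and condition (3) for $m$ give

$$G^*\le G\le C(S+\log^2n)\le CS.$$

Then (10) gives $DS\le C\xi^2S^{1/2}$, and so $D^3n_j\le CD^2S\le C\xi^4$. In either case $D\le C\xi^2n_j^{-1/3}$. By (14), inequality (5) holds with $k=3/2$.

**The case $\bar\pi=1/3$, lower bound.** Make the standard choice of $p_1$ with $k=3/2$, and put $q=\lfloor1/(48\delta)\rfloor$. Let one period of $m^0$ be a single $N$ followed by $q$ copies of $(N,N,0)$. For every interval $I$,

$$\sum_{i\in I}(1-m_i^0/N)\le\frac{|I|}3-\frac{|I|}{9q+3}+2\le\Big(\frac13-4\delta\Big)|I|+2,$$

so (7) holds.

Each period has one wet spell of three weeks and $q-1$ wet spells of two weeks. Take these spells as the sets $B$, with $k_B=1$ for the triples and $k_B=N+1$ for the pairs. The reduced sequences lie in $\Lambda_N$, as before. Since $V$ lies in an interval of at most $Cnh$ weeks, at most $C(nh\delta+1)$ triples meet it. The sum in (8) is therefore at most

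$$C(nh\,\delta^3+\delta^2+nh\,\delta^{2N+2})\le Cc_0^3+o(1).$$

For small $c_0$, Lemma A.1 gives $R_n\ge cr_n(3/2)$. ∎

*Proof of Theorem 3.3.*

Let $s>N$ and $k=\max\{1,2N-s+1\}$. Let $\mathcal W$ be the set of words of length four that occur in no member of $\Lambda_s$. We show that each week with $m_i>0$ lies in a word with $\kappa\le k$. Condition (3) and Theorem 4.1 then give the upper bounds.

Suppose first that the wet spell meeting week $i$ meets at least three weeks. Then $i$ lies in a triple $(a,N,b)$ with $a,b\ge1$. In any labelling that produces $(a,N-1,b)$, the dry day of the middle week lies in a spell of at most $N<s$ days. One deletion therefore suffices.

Otherwise the spell meets exactly two weeks, with totals $a,b\ge1$ and $s\le a+b\le2N$. If either total equals $N$, the adjacent outer week has total zero. Reduce the pair to $a',b'\ge1$ with $a'+b'=s-1$, using at most $2N-s+1$ deletions.

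Suppose that an admissible labelling produces the new pair together with its two outer neighbours. The pair contains only $2N-s+1<s$ dry days, so its wet days belong to one spell. On each side, that spell is stopped by a dry day of the pair or by a week with total zero. Its length is then $s-1$, which is a contradiction.

For the lower bounds we use Lemma A.1 with the standard choice of $p_1$. If $s\ge2N$, take $m^0\equiv N$ and single weeks with $k_B=1$. If $s<2N$ and $\bar\pi>1/2$, let $m^0$ repeat $(N,N,0,0)$, and take its wet pairs with $k_B=2N-s+1$. ∎

*Proof of Theorem 3.4.*

Put $\bar X=(nN)^{-1}\sum X_i$, so that $E|\bar X-p\{1-\pi(m)\}|\le n^{-1/2}$. On $\Theta_n$, both $p$ and $1-\pi(m)$ are bounded away from zero. Given an estimator of either factor, truncate it to the range of that factor and divide $\bar X$ by it. This estimates the other factor.

Each of the two minimax risks is therefore at most $C$ times the sum of the other and $n^{-1/2}$. Theorem 3.2 with $\beta=\infty$ now gives all three upper bounds, and the lower bounds for $\bar\pi\ge1/3$.

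For $\bar\pi<1/3$, fix $p=1/2$ and draw independent $m_i\in\{0,N\}$ with $P(m_i=0)=\bar\pi/2$. This prior puts mass $o(n^{-1})$ outside $\Theta_n$. Given the data, $n\pi(m)$ is binomial with a fixed success probability in $(0,1)$. Its number of trials is the number of zero counts, which exceeds $\bar\pi n/4$ with probability tending to one. The Bayes risk is thus at least $cn^{-1/2}$. Estimators may be truncated to $[0,1]$, so the mass outside $\Theta_n$ is negligible. ∎
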